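\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\setlist[enumerate]{label=\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sm}{\mathrm{S}_c^-}
\newcommand{\Sp}{\mathrm{S}_c^+}
\newcommand{\Conv}[1]{\mathcal{S}_{#1}}
\newcommand{\C}[1]{\mathrm{C}^{#1}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SSC}{\mathrm{SSC}}
\newcommand{\CVB}{\mathrm{CVB}}
\newcommand{\PMP}{\mathrm{PMP}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\pS}{\textnormal{(S)}}
\newcommand{\eps}{\varepsilon}

\title{On Cyclic Variation Bounding and Periodic Monotonicity Preserving Systems of Arbitrary Order}
\author{Claude}
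\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two classes of discrete-time linear time-invariant systems with $T$-periodic inputs are characterized for all $k\ge1$ and $T\ge 2k+2$. The first class preserves the property of having at most $2k$ sign changes per period. The second maps signals with at most $k$ peaks per period to signals that cross no level more than $2k$ times, which for $k=1$ is periodic monotonicity preservation. Each class is decided by one integer: the total number of sign changes in the ratios of successive Toeplitz minors of the kernel or, respectively, of its forward difference. Vanishing minors receive their signs from an explicit local rule. Except for kernels of low rank, which are classified separately, this integer is at least $2k(k+1)$, with equality exactly for the members of the class.

This extends Grussler's characterizations from $k=1$ to every $k$, in both the strict and the non-strict case, with a test whose cost is linear in $T$. The proof rests on the monotonicity of the integer along a smoothing flow.
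\end{abstract}

\section{Introduction}
Consider a Lur'e system, formed by a stable linear system with convolution operator $\Conv{g}$ in negative feedback with a static non-linearity $\psi$. Its self-sustained oscillations are the periodic fixed-points of the loop gain $u\mapsto-\Conv{g}\psi(u)$. A search for such fixed-points benefits from sets of periodic signals that the loop gain maps into themselves (see \cite{tong2026} for the unimodal case). Natural candidates are
\begin{enumerate}[label=($S_\arabic*$)]
\item signals with at most $2k$ sign changes per period;
\item signals that cross no level more than $2k$ times per period, which include those with at most $k$ peaks.
\end{enumerate}

For $k=1$, Grussler \cite{grussler2025} characterized the discrete-time systems that preserve these sets by consecutive minors of the kernel. His result on ($S_2$), the periodic monotonicity preserving systems, is complete. His result on ($S_1$) assumes a kernel of constant strict sign whose ratios $g(t)/g(t-1)$ take no value more than twice per period. Both rest on the geometry of planar convex curves, and signals with more sign changes are left there for future work. In continuous time, the corresponding theory goes back to \cite{msw1959}, and the case $k=1$ is treated in \cite{rs1992,krs1994}.

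For general $k$, total positivity theory \cite{sw1951,karlin1968} ties ($S_1$) to the signs of all minors of order $2k+1$ of a circulant matrix. Grussler and Damm \cite{gd2026} reduce such sign conditions for Hankel and Toeplitz matrices to matrices with few rows, and give a partial analogue for circulants. The reduced matrices can be tested through Pe\~na's transformation \cite{pena1995}, which involves non-consecutive minors. To our knowledge, no exact criterion in terms of the consecutive minors of the kernel is known for $k\ge2$.

The present work gives such a criterion. We introduce the \emph{compound variation} $N_m[g]$, which counts the sign changes of the ratios of consecutive minors of orders $j$ and $j-1$, for all $j\le m$. Let $T\ge2k+2$. Firstly, if the circulant matrix of $g$ has rank at least $2k+1$, then $\Conv{g}$ preserves ($S_1$) if and only if
\[
N_{2k+1}[g]=2k(k+1).
\]
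Secondly, if the circulant matrix of $\Delta g$ has rank at least $2k$, then $\Conv{g}$ maps signals with at most $k$ peaks into ($S_2$) if and only if
\[
N_{2k}[\Delta g]=2k(k+1).
\]
Lastly, the strict properties only require in addition that the minors of top order do not vanish, and kernels of lower rank are classified by their spectrum. For $k=1$, this removes the side conditions of \cite{grussler2025}. For $k\ge2$, the second property makes ($S_2$) invariant under the loop gain with a two-level relay. It does not imply invariance of ($S_2$) under $\Conv{g}$ alone, which we do not characterize. In fact, we show that for $k=2$ the signs used in our test cannot decide that property.

Two earlier ideas guide the proofs. Running a smoothing flow until the lowest harmonics dominate is P\'olya's method \cite{polya1933}. Kodama and Ye \cite{ky1998} showed that the total number of real zeros of the $\tau$-functions of the finite Toda lattice is a topological quantity. Our count is a discrete periodic relative of that number.

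After preliminaries in Sections~\ref{sec:prelim} and~\ref{sec:var}, Section~\ref{sec:cv} introduces the compound variation and its monotonicity. Section~\ref{sec:sys} contains the system characterizations, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Most proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
\subsubsection{Sets \& Sequences}
We write $(a:b)=\{a,\dots,b\}$, which is empty if $b<a$. The space $\ell_\infty(T)$ consists of all real sequences with $x(t+T)=x(t)$, where $T$ need not be the fundamental period. It is identified with $\R^T$, and $\one$ is the sequence or vector of all ones. Further, $(\sigma x)(t):=x(t+1)$ and $\Delta x:=\sigma x-x$. With $\omega:=e^{2\pi\mathrm{i}/T}$, the Fourier coefficients of $g\in\ell_\infty(T)$ are defined by $g(t)=\sum_{-T/2<n\le T/2}\hat g(n)\omega^{nt}$. We say that $g$ has \emph{degree at most $k$} if $\hat g(n)=0$ for $|n|>k$.

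\subsubsection{Matrices}
Rows and columns are indexed from zero. $X_{(I,J)}$ is the submatrix with rows $I$ and columns $J$, both in increasing order, and $X_{[m]}$ is the matrix of all $m$-minors. The Cauchy--Binet formula reads $(XY)_{[m]}=X_{[m]}Y_{[m]}$.

The circulant matrix of $g$ is $\C{g}:=(g(a-b))_{a,b=0}^{T-1}$. Its rank is the number of non-zero $\hat g(n)$. Since a non-zero polynomial of degree less than $j$ has fewer than $j$ roots,
\begin{equation}\label{eq:rank}
\text{any $j\le\rk\C{g}$ consecutive shifts of $g$ are linearly independent.}
\end{equation}
The consecutive minors of $\C{g}$ form the \emph{compound sequences}
\[
g_{[0]}:=\one,\qquad g_{[j]}(t):=\det\big(g(t+a-b)\big)_{a,b=0}^{j-1},
\]
also known as the number wall of $g$ \cite{lunnon2001}. They satisfy Dodgson's identity
\begin{equation}\label{eq:dodgson}
g_{[j]}(t)^2=g_{[j]}(t-1)\,g_{[j]}(t+1)+g_{[j-1]}(t)\,g_{[j+1]}(t),\qquad j\ge1.
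\end{equation}

\subsection{Linear Dynamic Systems}
For $g,u\in\ell_\infty(T)$, let $\Conv{g}u:=\C{g}u$. A linear time-invariant (LTI) system with summable impulse response acts on $\ell_\infty(T)$ in this way, where $g$ is the periodic summation of the impulse response. For an asymptotically stable realization $(A,b,c)$, this is $g(t)=cA^{t-1}(I-A^{T})^{-1}b$, $t\in(1:T)$.

We will smooth kernels by the flow
\[
\Phi_s:=e^{s\sigma},\qquad g^s:=\Phi_sg,\qquad\text{so that}\quad \tfrac{d}{ds}g^s(t)=g^s(t+1).
\]
It multiplies $\hat g(n)$ by $e^{s\omega^n}$, and $\C{g^s}=\Phi_s\C{g}$.

\section{Cyclic Variation Bounding Properties}\label{sec:var}
Throughout, $k\ge1$ and $T\ge2k+2$. As in \cite{grussler2025}, parentheses indicate the strict version of a statement.

\subsection{Variation Bounding}
The \emph{cyclic variation} $\Sm[u]$ is the number of sign changes of $u$ around one period after deleting zeros, with $\Sm[0]:=0$. The \emph{strict cyclic variation} $\Sp[u]$ is the largest such number that results from replacing zeros by $\pm1$. Both are even, and the set $\{u:\Sm[u]\le2k\}$ is closed.

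\begin{defn}[Cyclic Variation Bounding]
$\Conv{g}$ is \emph{(strictly) cyclic $2k$-variation bounding}, $\Conv{g}\in\pS\CVB_{2k}(T)$, if $\Sm[\Conv{g}u]\le2k$ ($\Sp[\Conv{g}u]\le2k$) for all $u\ne0$ with $\Sm[u]\le2k$.
\end{defn}

Signals with at most $k$ peaks, and signals with at most $2k$ crossings of each level, form the sets
\begin{align*}
\PM_k(T)&:=\{u\in\ell_\infty(T):\Sm[\Delta u]\le2k\},\\
\LC_k(T)&:=\{u\in\ell_\infty(T):\Sm[u-\gamma\one]\le2k\text{ for all }\gamma\in\R\}.
\end{align*}
Replacing $\Sm$ by $\Sp$ in the second set defines $\mathrm{S}\LC_k(T)$. We have $\PM_k(T)\subset\LC_k(T)$. For $k=1$, both sets consist of the periodically monotone signals.

\begin{defn}[Periodic Monotonicity Preservation of Order $k$]
We write $\Conv{g}\in\pS\PMP_k(T)$ if $\Conv{g}u\in\pS\LC_k(T)$ for all non-constant $u\in\PM_k(T)$.
\end{defn}

Thus, $\pS\PMP_1(T)$ is the class $\pS\PMP(T)$ of \cite{grussler2025}. Since $\Delta$ commutes with $\Conv{g}$, we also have $\CVB_{2k}(T)\subset\PMP_k(T)$.

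\begin{defn}[Convex Contour]
A $T$-periodic curve $x:\mathbb{Z}\to\R^{2k}$ is a \emph{(strictly) convex contour} if $y=\alpha_0\one+\sum_{i=1}^{2k}\alpha_ix_i$ satisfies $\Sm[y]\le2k$ ($\Sp[y]\le2k$) for all $\alpha\ne0$.
\end{defn}

\subsection{Total Positivity}
A matrix is \emph{(strictly) $m$-sign consistent}, $X\in\pS\SC_m$, if all its $m$-minors have the same (strict) sign. For odd $m$, a cyclic permutation of $m$ rows or columns does not change a minor. We use the following classical result \cite[Chapter~5]{karlin1968}.

\begin{prop}\label{prop:karlin}
Let $m=2k+1$ and let $X\in\R^{T\times m}$ have rank $m$. Then $X\in\pS\SC_m$ if and only if $\Sm[X\alpha]\le2k$ ($\Sp[X\alpha]\le2k$) for all $\alpha\ne0$.
\end{prop}

The next three facts are known as well. Item i) belongs to the theory in \cite{benavraham2020}, and item ii) to that of the totally nonnegative Grassmannian \cite{postnikov2006}. Short proofs are included in Appendix~\ref{app:tp}.

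\begin{lem}\label{lem:tp}
Let $m<T$ be odd and $X\in\R^{T\times m}$.
\begin{enumerate}
\item If $X\in\SC_m$ has rank $m$, then $\Phi_sX\in\SSC_m$ for all $s>0$.
\item If $X\in\SC_m$ and any $m$ cyclically consecutive rows of $X$ are independent, then $X\in\SSC_m$.
\item If $\Sm[v]\le m-1$, then $v=P\alpha$ for some $P\in\R^{T\times m}$ whose columns sum to one and which satisfies $0\ne P_{[m]}\ge0$.
\end{enumerate}
\end{lem}

\section{Compound Variation}\label{sec:cv}
In this section, we define the integer on which our characterizations are based and state our first main result.

\subsection{Signs of Consecutive Minors}
We call $g$ \emph{$m$-regular} if none of $g_{[1]},\dots,g_{[m]}$ has a zero. Regularity is an open condition, but many kernels of interest, such as short finite impulse responses, fail it. We therefore assign signs to vanishing minors.

\begin{defn}[Compound Variation]\label{def:cv}
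Let $\rk\C{g}\ge m\ge1$. For $j\in(0:m)$, put $\eps_j(t):=\sign g_{[j]}(t)$ if $g_{[j]}(t)\ne0$, and otherwise
\begin{equation}\label{eq:rule}
\eps_j(t):=\begin{cases}
\eps_j(t+1)\,\eps_{j-1}(t)\,\eps_{j-1}(t-1)&\text{if }g_{[j-1]}(t)\ne0,\\
-\eps_{j-1}(t)\,\eps_{j-1}(t-1)\,\eps_{j-2}(t-1)&\text{if }g_{[j-1]}(t)=0\ne g_{[j-1]}(t-1),\\
\eps_{j-2}(t-2)&\text{if }g_{[j-1]}(t)=0=g_{[j-1]}(t-1).
\end{cases}
\end{equation}
The \emph{compound variation of order $m$} of $g$ is
\[
N_m[g]:=\sum_{j=1}^m\Sm[\eps_j\,\eps_{j-1}].
\]
\end{defn}

For regular $g$, this is simply $\sum_{j=1}^m\Sm[g_{[j]}/g_{[j-1]}]$. In general, the signs are those that appear after a small amount of smoothing, as shown in Appendix~\ref{app:signs}:

\begin{lem}\label{lem:signs}
Let $\rk\C{g}\ge m$.
\begin{enumerate}
\item Every bounded interval contains only finitely many $s$ for which $g^s$ is not $m$-regular.
\item For each $j\in(1:m)$, there is a $t$ at which the first case of \eqref{eq:rule} is not used. Hence, $\eps_j$ is determined by one backward sweep over a period.
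\item For all small $s>0$, $\eps_j=\sign g^s_{[j]}$ for $j\in(1:m)$. In particular, $N_m[g^s]=N_m[g]$.
\end{enumerate}
\end{lem}

\subsection{Monotonicity}
The number $N_1[g^s]$ of sign changes of $g^s$ cannot increase with $s$. This is not true for the individual compound sequences, as sign changes can pass from one order to the next. Their total, counted as above, is nevertheless monotone.

\begin{thm}\label{thm:mono}
Let $s>0$, and let $g$ and $g^s$ be $m$-regular.
\begin{enumerate}
\item $N_m[g^s]\le N_m[g]$.
\item If $g^r_{[m]}$ has no zero for any $r\in[0,s]$, then $N_m[g^s]=N_m[g]$.
\item If $N_m[g^s]=N_m[g]$ and $g^s_{[m]}$ has constant sign, then $g^r_{[m]}$ has no zero for any $r\in[0,s]$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:mono}. The final value of the count is found in Appendix~\ref{app:large}:

\begin{lem}\label{lem:large}
Let $m=2k+1$ and $\hat f(n)\ne0$ for all $|n|\le k$. Then there are arbitrarily large $s$ such that $f^s$ is $m$-regular, $\C{f^s}\in\SSC_m$ and $N_m[f^s]=2k(k+1)$.
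\end{lem}

\section{Cyclic Variation Bounding Systems}\label{sec:sys}
\subsection{Cyclic $2k$-Variation Bounding Kernels}
By the previous section, the compound variation decreases to $2k(k+1)$ along the flow. The variation bounding kernels are those that have this value from the start.

\begin{thm}\label{thm:cvb}
Let $k\ge1$, $T\ge2k+2$ and $g\in\ell_\infty(T)$. If $\rk\C{g}\ge2k+1$, then $N_{2k+1}[g]\ge2k(k+1)$ and the following are equivalent:
\begin{enumerate}
\item $\Conv{g}\in\pS\CVB_{2k}(T)$.
\item $\C{g}\in\pS\SC_{2k+1}$.
\item $\C{g}_{(:,(0:2k))}\in\pS\SC_{2k+1}$.
\item $N_{2k+1}[g]=2k(k+1)$ (and $g_{[2k+1]}$ has no zero).
\end{enumerate}
If $\rk\C{g}\le2k$, then $\Conv{g}\notin\mathrm{S}\CVB_{2k}(T)$, and $\Conv{g}\in\CVB_{2k}(T)$ if and only if $g$ has degree at most $k$.
\end{thm}

A proof is given in Appendix~\ref{app:cvb}. The new parts are the lower bound and item iv). The link between i) and ii) is classical, and reductions of the type iii) are the subject of \cite{gd2026}.

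For regular $g$, \eqref{eq:dodgson} yields all required minors in $\mathcal{O}(kT)$ arithmetic operations. Otherwise, they can be evaluated directly in $\mathcal{O}(k^4T)$ operations, or by the recurrences in \cite{lunnon2001}. The rank condition concerns only $2k+1$ columns by \eqref{eq:rank}, and \eqref{eq:rule} costs $\mathcal{O}(kT)$ operations.

\subsection{Periodic Monotonicity Preserving Kernels}
The same count, applied to $\Delta g$, extends \cite[Theorem~3]{grussler2025} to all orders.

\begin{thm}\label{thm:pmp}
Let $k\ge1$, $T\ge2k+2$ and $g\in\ell_\infty(T)$. If $\rk\C{\Delta g}\ge2k$, then $N_{2k}[\Delta g]\ge2k(k+1)$ and the following are equivalent:
\begin{enumerate}
\item $\Conv{g}\in\pS\PMP_k(T)$.
\item $(g,\Delta g,\dots,\Delta^{2k-1}g)$ is a (strictly) convex contour in $\R^{2k}$.
\item $N_{2k}[\Delta g]=2k(k+1)$ (and $(\Delta g)_{[2k]}$ has no zero).
\end{enumerate}
If $\rk\C{\Delta g}<2k$, then $\Conv{g}\notin\mathrm{S}\PMP_k(T)$, and $\Conv{g}\in\PMP_k(T)$ if and only if $g$ has degree at most $k$.
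\end{thm}

A proof is given in Appendix~\ref{app:pmp}. To compare with \cite{grussler2025}, let $k=1$ and suppose that $(\Delta g(t))^2>\Delta g(t-1)\Delta g(t+1)$ for all $t$. Then $N_2[\Delta g]=2\,\Sm[\Delta g]$, so the test only asks that $g$ has a single peak.

\subsection{Application to LTI Systems}
If all orders up to $k$ are required at once, the count splits into one condition per compound sequence. The following two corollaries are proven in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:nested}
Let $g\in\ell_\infty(T)$ and $T\ge2k+2$.
\begin{enumerate}
\item If $\rk\C{g}\ge2k+1$, then $\Conv{g}\in\CVB_{2l}(T)$ for all $l\in(1:k)$ and $\Sm[g]=0$ if and only if the signs of $g$ satisfy: $\eps_1,\eps_3,\dots,\eps_{2k+1}$ are constant and $\Sm[\eps_{2l}]=2l$ for $l\in(1:k)$.
\item If $\rk\C{\Delta g}\ge2k$, then $\Conv{g}\in\PMP_l(T)$ for all $l\in(1:k)$ if and only if the signs of $\Delta g$ satisfy: $\eps_2,\eps_4,\dots,\eps_{2k}$ are constant and $\Sm[\eps_{2l-1}]=2l$ for $l\in(1:k)$.
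\end{enumerate}
\end{cor}

Sampling carries the criterion over to smooth continuous-time kernels in general position.

\begin{cor}\label{cor:cont}
Let $\phi\in C^\infty(\R)$ be $2\pi$-periodic. Suppose that for $j\in(1:2k+1)$ the function $W_j:=\det((-1)^b\phi^{(a+b)})_{a,b=0}^{j-1}$ has $z_j$ zeros per period, all of them simple. Then the determinants $\det(\phi(x_a-y_b))_{a,b=0}^{2k}$, with increasing nodes $x_a$ and $y_b$ in $[0,2\pi)$, all have the same weak sign if and only if
\[
2(z_1+\dots+z_{2k})+z_{2k+1}=2k(k+1).
\]
\end{cor}

Finally, both classes give invariant sets for the loop gain $u\mapsto-\Conv{g}\psi(u)$. If $\Conv{g}\in\CVB_{2k}(T)$ and $\sign\psi(x)\in\{0,\sign x\}$ for all $x$, then ($S_1$) is invariant. Now let $\psi$ be a relay with one value on $(-\infty,\gamma)$ and another on $[\gamma,\infty)$. For $u\in\LC_k(T)$, the signal $\psi(u)$ switches at most $2k$ times per period, so $\psi(u)\in\PM_k(T)$. Hence, $\LC_k(T)$ is invariant whenever $\Conv{g}\in\PMP_k(T)$.

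\section{Examples}\label{sec:ex}
\subsection{A Kernel with Vanishing Minors}
The kernel $g=(2,1,1,1,1)$, $T=5$, belongs to the family used in \cite{grussler2025} to show that the side condition there cannot be dropped. Here,
\[
g_{[2]}=(3,-1,0,0,-1),\qquad g_{[3]}=(4,1,0,0,1),
\]
so all consecutive $3$-minors are nonnegative. Rule \eqref{eq:rule} gives $\eps_2=(+,-,-,-,-)$ and $\eps_3=(+,+,-,+,+)$. Thus, $N_3[g]=0+2+4=6>4$, and Theorem~\ref{thm:cvb} detects that $\Conv{g}\notin\CVB_2(5)$.

\subsection{A Kernel of Order Two}
Let $T=6$, $g=(8,0,2,9,2,0)$ and $h:=\Delta g$. By \eqref{eq:dodgson},
\[
\begin{array}{c|rrrrrr}
t&0&1&2&3&4&5\\\hline
h_{[1]}&-8&2&7&-7&-2&8\\
h_{[2]}&48&60&63&63&60&48\\
h_{[3]}&72&288&27&-27&-288&-72\\
h_{[4]}&540&1350&135&135&1350&540
\end{array}
\]
Hence, $N_4[h]=4+4+2+2=12$ and $\Conv{g}\in\mathrm{S}\PMP_2(6)$. Since $N_2[h]=8>4$, we have $\Conv{g}\notin\PMP_1(6)$, although $h_{[2]}>0$. So the classes are not nested in $k$, and the sign of the top-order minors alone is not sufficient.

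This example also explains why $\PMP_k$ uses different sets for inputs and outputs. The operator $\Conv{g}$ maps
\begin{align*}
(1,0,0,-1,0,0)\in\PM_2(6)\quad&\text{to}\quad(-1,-2,2,1,2,-2)\notin\PM_2(6),\\
(-2,-7,7,2,7,-7)\in\LC_2(6)\quad&\text{to}\quad(30,-3,3,-30,3,-3)\notin\LC_2(6).
\end{align*}
The kernel $\tilde g=(7,0,1,9,1,0)$ has degree at most two, so $\Conv{\tilde g}$ leaves both sets invariant. Yet $(\Delta\tilde g)_{[1]},\dots,(\Delta\tilde g)_{[4]}$ have exactly the signs of the table above. Therefore, these signs decide neither the invariance of $\PM_2(6)$ nor that of $\LC_2(6)$.

\section{Conclusion}\label{sec:conc}
For all $k\ge1$ and $T\ge2k+2$, the classes $\pS\CVB_{2k}(T)$ and $\pS\PMP_k(T)$ are determined by the signs of consecutive minors, or by the spectrum for kernels of low rank. This provides testable invariant sets of multi-peaked signals for Lur'e systems. It remains open to characterize, for $k\ge2$, the kernels that leave $\PM_k(T)$ or $\LC_k(T)$ itself invariant, and to derive existence results for oscillations from these invariant sets.

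\appendix

\section{Proof to Lemma~\ref{lem:tp}}\label{app:tp}
i) By Cauchy--Binet, $(\Phi_s)_{[m]}=e^{sB}$, where $B$ is the derivative at $s=0$. The $(I,J)$-entry of $B$ is one if $I$ arises from $J$ by moving one element one step backward, cyclically, to a free position, and it is zero otherwise. Here, the move from $0$ to $T-1$ carries the sign $(-1)^{m-1}=1$. Any $m$-subset can be reached from any other by such moves, so $B$ is nonnegative and irreducible. Hence, $(\Phi_s)_{[m]}>0$, and the claim follows from Cauchy--Binet.

ii) It suffices to show that the hypotheses survive the deletion of a row from a matrix with $n>m$ rows, since every set of $m$ rows is reached by deletions. After a cyclic relabelling, a newly consecutive set of rows has the form $(0:m)\setminus\{i\}$ with $0<i<m$. Suppose that these rows are dependent. Then some $y=X\alpha$, $\alpha\ne0$, vanishes on them. As the rows $(0:m-1)$ are independent, we can scale so that $y_i=1$.

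For $l>m$, the minors of $[X\ \ y]$ with rows $(0:m-1)\cup\{l\}$ and $(1:m)\cup\{l\}$ vanish. Expanding them along the last column and using $X\in\SC_m$ gives $(-1)^{m+i}y_l\le0$ and $(-1)^{m+i}y_l\ge0$, respectively. Thus, $y$ vanishes in all rows but the $i$-th. These include $m$ cyclically consecutive rows, which is a contradiction.

iii) Split $(0:T-1)$ into $m$ successive non-empty intervals, on each of which $v$ has a constant weak sign. Let the $b$-th column of $P$ be the restriction of $|v|$ to the $b$-th interval, normalized to sum one. If $v$ vanishes on that interval, take the uniform distribution on it instead. \qed

\section{Proof to Lemma~\ref{lem:signs}}\label{app:signs}
Write $D_j(t):=g^s_{[j]}(t)$ and let a dot denote $d/ds$. We first show that, for $j\ge1$,
\begin{align}
\dot D_j(t)D_{j-1}(t)-D_j(t)\dot D_{j-1}(t)&=D_j(t+1)D_{j-1}(t-1),\label{eq:I1}\\
\dot D_j(t)D_j(t-1)-D_j(t)\dot D_j(t-1)&=-D_{j+1}(t)D_{j-1}(t-1),\label{eq:I2}\\
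\dot D_j(t)^2-D_j(t)\ddot D_j(t)&=D_{j+1}(t+1)D_{j-1}(t-1).\label{eq:I3}
\end{align}
Let $[I|J]$ denote the minors of $(g^s(t+a-b))_{a,b\in\mathbb{Z}}$. The derivative of a row is the next row, and the derivative of a column is the previous column. So a minor with consecutive rows is differentiated by raising its last row index by one. A minor with consecutive columns is differentiated by lowering its first column index by one.

Put $L:=(1:j-1)$ and write $Ka$ for $K\cup\{a\}$. Jacobi's identity
\[
[Ka|Lc]\,[Kb|Ld]-[Ka|Ld]\,[Kb|Lc]=[K|L]\,[Kab|Lcd],\qquad a<b,\ c<d,
\]
with $K=(0:j-2)$ and $(a,b)=(j-1,j)$ gives \eqref{eq:I2} for $(c,d)=(0,j)$ and \eqref{eq:I3} for $(c,d)=(-1,0)$. Identity \eqref{eq:I1} is trivial for $j=1$. For $j\ge2$, it is the three-term Pl\"ucker relation
\[
[Kac|Ld]\,[Kb|L]=[Kab|Ld]\,[Kc|L]+[Kbc|Ld]\,[Ka|L]
\]
with $K=(1:j-2)$ and $(a,b,c,d)=(0,j-1,j,0)$.

i) $D_j(t)$ is the Wronskian of the analytic functions $s\mapsto g^s(t-b)$, $b\in(0:j-1)$. If it vanished identically, these functions would be linearly dependent. Differentiating this dependence repeatedly at $s=0$ would give a dependence of $j$ consecutive shifts of $g$, contrary to \eqref{eq:rank}. So the zeros of $D_j(t)$ are isolated.

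ii) Otherwise, $g_{[j]}\equiv0$ and $g_{[j-1]}$ has no zero. Then any $j-1$ consecutive rows of $(g(a-b))_{a\ge0,\,b\in(0:j-1)}$ are independent and any $j$ consecutive rows are dependent. By induction, all rows lie in the span of the first $j-1$. This contradicts \eqref{eq:rank}.

iii) By i), each $D_j(t)$ has a constant non-zero sign for small $s>0$. By ii), it suffices to show that these signs obey \eqref{eq:rule}. Let $g_{[j]}(t)=0$.

In the first case, $D_j(t)/D_{j-1}(t)$ vanishes at $s=0$, so for small $s>0$ it has the sign of its derivative. That sign is given by \eqref{eq:I1}. In the second case, the same argument applies to $D_{j-1}(t)/D_{j-1}(t-1)$, using \eqref{eq:I2} at $(j-1,t)$. In the third case, $D_{j-1}(t-1)=cs^n+\mathcal{O}(s^{n+1})$ with $c\ne0$ and $n\ge1$. Then \eqref{eq:I3} at $(j-1,t-1)$ gives
\[
D_j(t)D_{j-2}(t-2)=nc^2s^{2n-2}+\mathcal{O}(s^{2n-1})>0.\qquad\qed
\]

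\section{Proof to Theorem~\ref{thm:mono}}\label{app:mono}
Replacing $T$ by a multiple scales all counts by the same factor and does not affect the flow. So we may assume $T>2m$.

\emph{Step 1: generic trajectories.} Regard the minors $x_{[j]}(t)$, $j\in(1:m)$, $t\in(0:T-1)$, as polynomials in $x\in\R^T$. They are irreducible over $\mathbb{C}$, by induction on $j$. Indeed, for $j\ge2$, the polynomial $x_{[j]}(t)$ has degree one in $x(t+j-1)$, with coefficient $\pm x_{[j-1]}(t-1)$. If it were reducible, it would therefore be divisible by the irreducible polynomial $x_{[j-1]}(t-1)$. But at the unit pulse at $t$, the former equals one and the latter zero. Moreover, no two of the polynomials are proportional, because $x(t)^j$ is the only pure power in $x_{[j]}(t)$.

Hence, the set $Z$ on which at least two of them vanish is a finite union of smooth manifolds of dimension at most $T-2$. It follows that $\{\Phi_{-r}x:x\in Z,\ r\in\R\}$ has measure zero. Call $f$ \emph{admissible} if it lies outside this set, and if $f$ and $f^s$ are $m$-regular with the same signs $\eps_j(t)$ as $g$ and $g^s$. Admissible sequences are dense in a neighbourhood of $g$. For admissible $f$, Lemma~\ref{lem:signs}~i) shows that $f^r$ fails to be regular for only finitely many $r\in[0,s]$. At each such \emph{event}, exactly one minor vanishes.

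\emph{Step 2: a single event.} Between events,
\begin{equation}\label{eq:plaq}
N_m[f^r]=\frac12\sum_{j=1}^m\sum_{t=0}^{T-1}\big(1-\eps_j(t)\,\eps_j(t+1)\,\eps_{j-1}(t)\,\eps_{j-1}(t+1)\big).
\end{equation}
Suppose that the minor at $(j,t)$ vanishes. All other signs are constant near the event. Put
\[
e_\pm:=\eps_j(t\pm1),\qquad n_-:=\eps_{j-1}(t),\qquad d:=\eps_{j-1}(t-1).
\]
Then $\eps_{j-1}(t+1)=d$. This is trivial for $j=1$, and otherwise follows from \eqref{eq:dodgson} at $(j-1,t)$.

Let $j<m$ and $n_+:=\eps_{j+1}(t)$. By \eqref{eq:dodgson} at $(j,t\pm1)$, also $\eps_{j+1}(t\pm1)=d$. So the four products in \eqref{eq:plaq} that contain $\eps_j(t)$ contribute
\[
-\tfrac12\,\eps_j(t)\,d\,(n_++n_-)(e_++e_-).
\]
By \eqref{eq:dodgson} at $(j,t)$, we have $n_+n_-=-e_+e_-$. One of the two brackets therefore vanishes, and $N_m$ does not change.

Let $j=m$. Now only two products contain $\eps_m(t)$, and they contribute $-\frac12\eps_m(t)\,d\,n_-(e_++e_-)$. By \eqref{eq:I1}, the vanishing minor has a non-zero derivative of sign $d\,n_-e_+$. So $\eps_m(t)$ passes from $-d\,n_-e_+$ to $d\,n_-e_+$, and $N_m$ changes by
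\begin{equation}\label{eq:drop}
-(1+e_+e_-)\in\{0,-2\}.
\end{equation}
This proves i). Under the assumption of ii), compactness shows that admissible $f$ close to $g$ have no event with $j=m$. This proves ii).

\emph{Step 3: proof of iii).} Let $e$ be the sign of $g^s_{[m]}$ and let $f$ be admissible. By assumption, no event lowers the count. If there were an event with $j=m$, the last one would have $e_+=e_-=e$ and would lower the count by \eqref{eq:drop}. Hence, $e\,f^r_{[m]}>0$ for all $r\in[0,s]$. Since admissible sequences are dense near $g$ and $\Phi_r$ is invertible, $e\,x_{[m]}(t)\ge0$ for all $t$ and all $x$ in a neighbourhood of $g^r$.

Suppose that $g^r_{[m]}(t)=0$. Choose distinct $\lambda_1,\dots,\lambda_m>0$ and add $\sum_i\eta_i\lambda_i^{\tau-t}$ to $g^r(\tau)$ for $|\tau-t|<m$, extended periodically. This adds the rank-one matrices $\eta_i(\lambda_i^{a-b})_{a,b}$ to the Toeplitz matrix of the minor. So the minor becomes a polynomial that is affine in each $\eta_i$ and vanishes at $\eta=0$. It is not the zero polynomial, because the coefficient of $\eta_1\cdots\eta_m$ is a product of two non-zero Vandermonde determinants. Its mean over any cube centred at $0$ is zero, so it takes both signs arbitrarily close to $0$. This is a contradiction. \qed

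\section{Proof to Lemma~\ref{lem:large}}\label{app:large}
With $V_{I,K}:=\det(\omega^{in})_{i\in I,n\in K}$, the Cauchy--Binet formula gives, for $|I|=|J|=j$,
\[
\det\C{f^s}_{(I,J)}=\sum_{|K|=j}V_{I,K}\overline{V_{J,K}}\prod_{n\in K}\hat f(n)e^{s\omega^n}.
\]
The modulus $|e^{s\omega^n}|=e^{s\cos(2\pi n/T)}$ is strictly decreasing in $|n|\le T/2$, and $k<T/2$.

For $j=2l+1$ with $l\in(0:k)$, the term $K=(-l:l)$ dominates as $s\to\infty$. For this $K$, Vandermonde's formula gives
\[
V_{I,K}=\prod_{i<i'\text{ in }I}2\mathrm{i}\sin\frac{\pi(i'-i)}{T},
\]
so $V_{I,K}\overline{V_{J,K}}>0$. The product over $K$ is real and has the sign of $\hat f(0)$. Thus, $\C{f^s}\in\SSC_{2l+1}$ for all large $s$, and $f^s_{[2l+1]}$ has constant sign.

For $j=2l$ with $l\in(1:k)$, take $J=(0:j-1)$ and $I=t+J$. Then $V_{I,K}\overline{V_{J,K}}=|V_{J,K}|^2\prod_{n\in K}\omega^{nt}$ with $V_{J,K}\ne0$. The two conjugate terms $K=(-l+1:l)$ and $K=(-l:l-1)$ dominate, so
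\[
f^s_{[2l]}(t)=\rho(s)\big(\cos(2\pi lt/T+\varphi(s))+o(1)\big),\qquad\rho(s)>0.
\]
Since $0<2\pi l/T<\pi$, the sampled cosine has exactly $2l$ cyclic sign changes for every phase, and each of its zeros lies between values of opposite sign. By compactness of the set of phases, $\Sm[f^s_{[2l]}]=2l$ for all large $s$.

By Lemma~\ref{lem:signs}~i), we can choose such $s$ with $f^s$ regular. Each $\eps_{2l}$ enters the count twice, so $N_m[f^s]=\sum_{l=1}^k4l=2k(k+1)$. \qed

\section{Proof to Theorem~\ref{thm:cvb}}\label{app:cvb}
Let $m:=2k+1$ and $\rk\C{g}\ge m$. Call $f$ a \emph{proxy} of $g$ if $f$ is $m$-regular, $N_m[f]=N_m[g]$ and $\hat f(n)\ne0$ for $|n|\le k$. By Lemma~\ref{lem:signs}, there are proxies arbitrarily close to $g^r$ for every small $r>0$. For a proxy $f$, choose $s>0$ as in Lemma~\ref{lem:large}. Theorem~\ref{thm:mono}~i) gives
\[
N_m[g]=N_m[f]\ge N_m[f^s]=2k(k+1).
\]

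i) $\Rightarrow$ iii): The matrix $X:=\C{g}_{(:,(0:2k))}$ has rank $m$ by \eqref{eq:rank}. Every $u$ supported on $(0:2k)$ has $\Sm[u]\le2k$, so Proposition~\ref{prop:karlin} applies.

iii) $\Rightarrow$ iv): For small $r>0$, the first $m$ columns of $\C{g^r}$ are $\SSC_m$ by Lemma~\ref{lem:tp}~i). The same holds for a proxy $f$ close to $g^r$. By the same lemma, it then holds for $f^{r'}$ for all $r'\ge0$. So $f^{r'}_{[m]}$ never has a zero, and Theorem~\ref{thm:mono}~ii) gives $N_m[f]=N_m[f^s]=2k(k+1)$. In the strict case, $g_{[m]}$ has no zero because its values are minors of $X$.

iv) $\Rightarrow$ ii): We first note that
\begin{equation}\label{eq:upgrade}
\C{x}\in\SC_m\text{ and }x_{[m]}\text{ has no zero}\quad\Longrightarrow\quad\C{x}\in\SSC_m.
\end{equation}
To see this, apply Lemma~\ref{lem:tp}~ii) to $\C{x}_{(:,J)}$ for every cyclically consecutive $J$. Then apply it to the transpose of $\C{x}_{(I,:)}$ for every $I$.

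Now let $f$ be a proxy. By iv), $N_m[f]=N_m[f^s]$. So by Theorem~\ref{thm:mono}~iii), $f^r_{[m]}$ has no zero for $r\in[0,s]$. The set $\{r\in[0,s]:\C{f^r}\in\SSC_m\}$ contains $s$ and is relatively open. It is closed by \eqref{eq:upgrade}. Hence, it contains $0$. Since $g$ is a limit of proxies, $\C{g}\in\SC_m$. The strict case follows from \eqref{eq:upgrade}.

ii) $\Rightarrow$ i): In the strict case, write $u=P\alpha$ as in Lemma~\ref{lem:tp}~iii). Then $\C{g}P\in\SSC_m$ by Cauchy--Binet, and Proposition~\ref{prop:karlin} gives $\Sp[\Conv{g}u]\le2k$. In the non-strict case, ii) implies iii) and thus iv). By Lemma~\ref{lem:signs}, $g^r$ then satisfies the strict form of iv) for small $r>0$. So $\Conv{g^r}\in\mathrm{S}\CVB_{2k}(T)$, and we let $r\to0$.

Finally, let $\rk\C{g}\le2k$. Some $u\ne0$ supported on $(0:2k)$ is mapped to zero, and $\Sp[0]\ge2k+2$. This excludes the strict property. By \eqref{eq:rank}, the inputs supported on $(0:2k)$ generate the whole range of $\C{g}$. If $\hat g(n)\ne0$, this range contains $\cos(2\pi nt/T)$, which has $2|n|$ sign changes. So degree at most $k$ is necessary. It is sufficient because every output is then a sampled trigonometric polynomial of degree at most $k$. \qed

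\section{Proof to Theorem~\ref{thm:pmp}}\label{app:pmp}
Let $m:=2k+1$, $h:=\Delta g$ and $\rk\C{h}\ge2k$. Choose $q\in\ell_\infty(T)$ with $\Delta q=g-\hat g(0)\one$. We apply Theorem~\ref{thm:cvb} to $q^s+c\one$ and let $c\to\infty$.

For a matrix $X$ with columns $X_0,\dots,X_j$, put
\[
X^\flat:=\begin{bmatrix}\one&X_1-X_0&\cdots&X_j-X_{j-1}\end{bmatrix}.
\]
If $X$ is square, subtracting adjacent columns shows that
\begin{equation}\label{eq:flat}
\det(X+c\one\one^{\mathsf T})=\det X+c\det X^\flat.
\end{equation}
In particular, $\det X^\flat$ is unchanged when $X$ is transposed. For $X=(q(t+a-b))_{a,b=0}^j$, subtracting adjacent rows of $X^\flat$ leaves the block $(-h(t-1+a-b))_{a,b=1}^j$. Hence,
\begin{equation}\label{eq:qc}
(q+c\one)_{[j+1]}(t)=q_{[j+1]}(t)+c\,(-1)^jh_{[j]}(t-1),\qquad j\ge0.
\end{equation}
The same holds for $q^s$ and $h^s$. By Lemma~\ref{lem:signs}, for each small $s>0$ and all sufficiently large $c$, the sequence $q^s+c\one$ is therefore $m$-regular and
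\begin{equation}\label{eq:NN}
N_m[q^s+c\one]=N_{2k}[h^s]=N_{2k}[h].
\end{equation}
The lower bound now follows from Theorem~\ref{thm:cvb}.

Let $Q:=\C{q}_{(:,(0:2k))}$. The range of $Q^\flat$ is spanned by $\one,\sigma^{-1}g,\dots,\sigma^{-2k}g$. It has dimension $m$, by \eqref{eq:rank} applied to $h$. Up to a shift, it is the span of $\one,g,\Delta g,\dots,\Delta^{2k-1}g$. So by Proposition~\ref{prop:karlin}, ii) is equivalent to $Q^\flat\in\pS\SC_m$.

i) $\Rightarrow$ ii): Every $u\ne0$ supported on $(1:2k)$ is non-constant and lies in $\PM_k(T)$. The sequences $\Conv{g}u-\gamma\one$ for such $u$ are exactly the non-constant elements of the range of $Q^\flat$. Non-zero constants have no sign change.

ii) $\Rightarrow$ iii): By Lemma~\ref{lem:tp}~i), $\Phi_sQ^\flat\in\SSC_m$ for $s>0$. This matrix differs from $(\Phi_sQ)^\flat$ only by the factor $e^s$ in the first column. By \eqref{eq:flat}, the first $m$ columns of $\C{q^s+c\one}$ are then $\SSC_m$ for large $c$. Theorem~\ref{thm:cvb} and \eqref{eq:NN} give $N_{2k}[h]=2k(k+1)$. In the strict case, $h_{[2k]}$ has no zero because its values are minors of $Q^\flat$.

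iii) $\Rightarrow$ i): Consider first the strict case. For $|I|=|J|=m$, put $\beta_{I,J}:=\det(\C{q}_{(I,J)})^\flat$. By \eqref{eq:NN} and Theorem~\ref{thm:cvb}, $\C{q^s+c\one}\in\SC_m$ for small $s>0$ and large $c$. Divide its minors by $c$, let $c\to\infty$, and then let $s\to0$. By \eqref{eq:flat}, all $\beta_{I,J}$ have the same weak sign.

For cyclically consecutive $I$ and $J$, \eqref{eq:qc} shows that $\beta_{I,J}$ is a value of $h_{[2k]}$ and hence non-zero. For fixed $J$, the $\beta_{I,J}$ are the $m$-minors of $(\C{q}_{(:,J)})^\flat$. For fixed $I$, they are the $m$-minors of $((\C{q}_{(I,:)})^{\mathsf T})^\flat$. Applying Lemma~\ref{lem:tp}~ii) twice, as for \eqref{eq:upgrade}, shows that all $\beta_{I,J}$ have the same strict sign.

Let $u\in\PM_k(T)$ be non-constant and write $\Delta u=P\alpha$ as in Lemma~\ref{lem:tp}~iii). Then $\alpha\ne0$, and its entries sum to zero because those of $\Delta u$ do. Put $Y:=(\C{q}P)^\flat$. Since $\C{q+c\one}P=\C{q}P+c\one\one^{\mathsf T}$, comparing the coefficients of $c$ in the Cauchy--Binet formula gives
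\[
\det Y_{(I,:)}=\sum_J\beta_{I,J}\det P_{(J,:)}.
\]
Thus, $Y\in\SSC_m$. Further, $\Conv{g}u$ differs from $\Conv{q}\Delta u=\C{q}P\alpha$ by a constant, and $\alpha$ is a non-trivial combination of differences of adjacent unit vectors. So for every $\gamma$, we have $\Conv{g}u-\gamma\one=Y\alpha'$ with some $\alpha'\ne0$. Proposition~\ref{prop:karlin} gives $\Conv{g}u\in\mathrm{S}\LC_k(T)$.

In the non-strict case, $g^r$ satisfies the strict form of iii) for small $r>0$ by Lemma~\ref{lem:signs}, and we let $r\to0$.

Finally, let $\rk\C{h}<2k$. Some $u\ne0$ supported on $(1:2k)$ has $\Conv{h}u=0$. Then $\Conv{g}u$ is constant, which excludes the strict property. By \eqref{eq:rank}, the inputs supported on $(1:2k)$ generate the range of $\C{h}$. So if $n\ne0$ and $\hat g(n)\ne0$, one of them satisfies $\Conv{h}u=\Delta\cos(2\pi nt/T)$. Then $\Conv{g}u$ crosses some level $2|n|$ times, and degree at most $k$ is necessary. It is sufficient as in Appendix~\ref{app:cvb}. \qed

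\section{Proofs to Corollaries~\ref{cor:nested} and~\ref{cor:cont}}\label{app:cor}
\emph{Corollary~\ref{cor:nested}.} By \eqref{eq:rule}, $\Sm[g]=0$ if and only if $\eps_1$ is constant. If $\Conv{g}\in\CVB_{2l}(T)$, then $\eps_{2l+1}$ is constant by Theorem~\ref{thm:cvb}~iii), Lemma~\ref{lem:tp}~i) and Lemma~\ref{lem:signs}~iii). If all signs of odd order are constant, then $N_{2l+1}[g]=2\sum_{i=1}^l\Sm[\eps_{2i}]$. This equals $2l(l+1)$ for all $l\in(1:k)$ if and only if $\Sm[\eps_{2l}]=2l$ for all these $l$. So i) follows from Theorem~\ref{thm:cvb}.

Similarly, if $\Conv{g}\in\PMP_l(T)$, then the sign $\eps_{2l}$ of $\Delta g$ is constant, since $(\Phi_sQ)^\flat\in\SSC_{2l+1}$ in Appendix~\ref{app:pmp}. If all signs of even order are constant, then $N_{2l}[\Delta g]=2\sum_{i=1}^l\Sm[\eps_{2i-1}]$. So ii) follows from Theorem~\ref{thm:pmp}. \qed

\medskip
\emph{Corollary~\ref{cor:cont}.} Let $\theta:=2\pi/T$. Taking differences of rows and columns shows that
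\[
\theta^{-j(j-1)}\det\big(\phi(x+(a-b)\theta)\big)_{a,b=0}^{j-1}\to W_j(x)\quad\text{in }C^1\text{ as }T\to\infty.
\]
For large $T$, the left-hand side therefore has exactly $z_j$ zeros per period, all simple and close to those of $W_j$. Jacobi's identity gives $W_{j-1}W_{j+1}=(W_j')^2-W_jW_j''$, where $W_0:=1$. So $W_j$ and $W_{j+1}$ have no common zero for $j\le2k$.

For large $T$, choose $x_T\in(0,\theta)$ such that $g(t):=\phi(x_T+\theta t)$ is $(2k+1)$-regular. Then $\Sm[\eps_j\eps_{j-1}]=z_j+z_{j-1}$ with $z_0:=0$, and hence
\[
N_{2k+1}[g]=2(z_1+\dots+z_{2k})+z_{2k+1}.
\]
The $(2k+1)$-minors of $\C{g}$ are among the determinants in the claim, and they approximate each of these as $T\to\infty$. So those determinants share a weak sign if and only if $\C{g}\in\SC_{2k+1}$ for all large $T$. Theorem~\ref{thm:cvb} completes the proof. \qed

\end{document}
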